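\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\gen}{\mathcal{L}}

\title{Optimal Server Allocation for Content Delivery Networks\\ is Provably Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the complexity of minimizing the average holding cost in a server cluster with replicated files, resource pooling, Poisson requests and exponential file sizes. With data in binary and at most two files per server, the optimal cost is EXP-hard to compute for linear costs. For quadratic costs it is EXP-hard to approximate within a factor $2^{L^{1-\kappa}}$, where $L$ is the input length and $\kappa>0$ is fixed. Neither task has a polynomial time algorithm, unconditionally. Unless PSPACE $=$ EXP, policies of polynomial size and memory cannot guarantee this factor either. These results use instances close to critical load. We also show that the minimum mean delay has no polynomial time approximation scheme unless P $=$ NP, even with identical files, identical servers, bounded degree and arbitrarily light load.
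\end{abstract}

\section{Introduction}

A Content Delivery Network (CDN) keeps copies of each popular file on several servers of a cluster. Under \emph{resource pooling}, these servers can work on one request in parallel, and the operator must decide at each instant how every server divides its rate among the files it stores \cite{Shah,Bonald}. Pattathil, Borkar and Kasbekar \cite{PBK} cast this as an average cost Markov Decision Process (MDP) with convex holding costs. Since the state space is exponential in the number of files, they propose a distributed index policy in the spirit of Whittle \cite{Whittle}. It does well in their simulations, but comes with no bound on its distance from the optimum.

In this paper, we ask whether any tractable scheme can have such a bound. The model gives reason for hope. Requests never move between queues, service is preemptive, and the speed of a server does not depend on the file. The feasible service rates form a polymatroid, over which linear functions are optimized greedily. We prove the following, where $L$ is the input length, $M$ is the number of servers and $\kappa>0$ is any constant.
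\begin{enumerate}
\item \emph{Quadratic costs}: The optimal cost is EXP-hard to approximate within $2^{L^{1-\kappa}}$ (Theorem \ref{thm:main}). Unless PSPACE $=$ EXP, there are instances on which no policy of polynomial size and memory comes within this factor, however long one spends designing it (Theorem \ref{thm:policy}).
\item \emph{Linear costs}: The optimal cost is EXP-hard to compute (Theorem \ref{thm:main}), and NP-hard to approximate within a constant times $\log M$ (Theorem \ref{thm:cover}).
\item \emph{Mean delay}: The optimum is NP-hard to approximate within some constant factor greater than one, even with identical files, identical servers, bounded degree and arbitrarily light load (Theorem \ref{thm:delay}).
\end{enumerate}
Except in Theorem \ref{thm:cover}, each server stores at most two files. The first two items use networks close to critical load, with widely spread rates. The EXP-hardness results need data in binary. With unary data we obtain PSPACE-hardness, of constant factor approximation for quadratic costs and of exact computation for linear costs.

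We next place these results in the literature. Shah and de Veciana \cite{Shah} and Bonald and Comte \cite{Bonald} evaluate fair sharing policies in this model. For a fixed network in heavy traffic, asymptotically optimal policies are known under a complete resource pooling condition \cite{Harrison,Mandelbaum}. These works do not address the complexity of optimization as the network grows.

In \cite{PT}, Papadimitriou and Tsitsiklis prove that optimal control of \emph{closed} multiclass networks is EXP-complete and that restless bandits are PSPACE-hard. This is the usual justification for index heuristics, and the work closest to ours. Their networks compute by routing a fixed population of jobs, and their bandits have freely designed transitions. Neither device is available here, where every queue is a birth and death process fed by arrivals that the controller cannot stop.

In \cite{PPSW}, online stochastic matching over a finite horizon is shown to be PSPACE-hard to approximate within some constant. That proof uses rare arrivals to test whether one of several resources is still available, and our test servers are a stationary form of this idea. In \cite{Yan}, an approximation scheme for stationary matching with two-sided abandonment is ruled out unless P $=$ NP. Our model has no abandonment, and its only objective is the holding cost. We know of no earlier hardness result for it. Encoding a computation by local changes to a solution of a constraint system is a standard technique \cite{Hearn}. The new points are to obtain memory, irreversible steps and forced random moves from queues alone, and to control the average cost to exponential precision.

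The paper is organized as follows. Section \ref{sec:model} gives the model. Section \ref{sec:struct} encodes a game by a system of switches and derives its structural properties. Section \ref{sec:hard} realizes this system as a CDN and proves the main theorems. Section \ref{sec:linear} treats approximation for linear costs and mean delay, and Section \ref{sec:conc} concludes.

We end this section with a short account of the interactive proofs that we use. In a \emph{public coin} proof system, a verifier reads a prover's messages as they arrive and tosses coins in view of the prover. On an input in the language, some prover makes it accept surely. On any other input, it accepts with probability at most $1/2$ whatever the prover does. Every language in PSPACE has such a verifier running in polynomial time \cite{Shamir}. Every language in P has one running in polynomial time and logarithmic space \cite{GKR}. By padding, every language in EXP has one running in exponential time and polynomial space.\footnote{Here is the protocol in this form. View the computation as a cellular automaton with $2^m$ cells and $2^m$ rows, whose local rule is a polynomial of constant degree over a field of size at least $2^{2m}$. A value of the multilinear extension of one row is a sum over $\{0,1\}^m$ of a polynomial of degree $\poly(m)$, built from three values of the extension of the previous row. The sum-check protocol reduces a claim about it to three claims about the previous row. Restriction to a curve through the three points reduces these to one. The first row is evaluated directly. The error is $\poly(m)2^{-2m}$ per row, and only the current claim is stored.} Finally, P $\neq$ EXP by the time hierarchy theorem, so an EXP-hard task has no polynomial time algorithm.

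\section{Model and problem formulation}
\label{sec:model}

The model is that of \cite{PBK}. There is a set $F$ of $N$ files and a set $S$ of $M$ servers, and server $j$ stores the files in $F_j\subseteq F$. Requests for file $i$ arrive as an independent Poisson process of rate $\Lambda^i$ and have exponential sizes of mean one. Let $X^i(t)$ be the number of requests in queue $i$, and let $|X|=\sum_i X^i$. Server $j$ works on file $i\in F_j$ at rate $\xi^{ij}(t)\geq 0$, where
\[
\sum_{i\in F_j}\xi^{ij}(t)\leq\mu_j,\qquad \xi^{ij}(t)=0\ \text{ if } X^i(t)=0 .
\]
Thus server $j$ completes requests for file $i$ with intensity $\xi^{ij}(t)$. A policy may be centralized, randomized and history dependent, but may not anticipate the future. It may observe which server completed a request, since this can be simulated by randomization. We write $\gen$ for the generator under the current rates.

The holding costs are
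\[
f^i(x)=c_ix+c_i'\,x(x-1),\qquad c_i>0 .
\]
We call them \emph{linear} if all $c_i'=0$ and \emph{quadratic} if all $c_i'>0$. Quadratic costs are increasing and strictly convex on the nonnegative integers, as assumed in \cite{PBK}. Put $f(X)=\sum_if^i(X^i)$. For a process $Z$, write $\langle Z\rangle_t=\frac1t\int_0^t\E[Z(s)]ds$. Starting from the empty state, the optimal cost is
\[
\beta^*=\inf_{\text{policies}}\ \limsup_{t\to\infty}\ \langle f(X)\rangle_t .
\]

\noindent\textbf{Stability Assumption:} The server rates can be split, once and for all, so that each file $i$ receives a total rate greater than $\Lambda^i$.\\

This makes $\beta^*$ finite, and all our instances satisfy it. An instance lists the sets $F_j$ and the rational numbers $\Lambda^i,\mu_j,c_i,c_i'$, in binary unless stated otherwise. To \emph{approximate within $K$} is to output a number in $[\beta^*,K\beta^*]$. We write $\poly(\cdot)$ for a polynomial with absolute degree and coefficients.

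We will use one elementary bound. Let $\Lambda=\sum_i\Lambda^i$. Since $\E|X(t)|\leq\E|X(s)|+\Lambda(t-s)$, averaging over $s\in[t-\sqrt t,t]$ gives
\begin{equation}
\E|X(t)|\leq\sqrt t\,\big(\langle|X|\rangle_t+\Lambda\big),\qquad t\geq1. \label{eq:sqrt}
\end{equation}

\section{Structural Properties of a Switching System}
\label{sec:struct}

A \emph{game} is a Boolean circuit that computes a relation $\Gamma(s,r,s')$, for positions $s,s'\in\{0,1\}^k$ and $r\in\{1,2\}$. In each round a fair coin $r$ is tossed. The player then moves from $s$ to some $s'$ with $\Gamma(s,r,s')$, and loses if there is none. The game is \emph{safe} if there is a nonempty set $\mathcal W$ in which every position has a successor in $\mathcal W$ for each $r$. It is \emph{$T$-mortal} if, from every position and under every strategy, the expected number of rounds, including the losing one, is at most $T$.

\begin{lemma}
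\label{lem:game}
Distinguishing safe games from $T$-mortal games is EXP-hard if the integer $T$ is given in binary, and PSPACE-hard if it is given in unary.
\end{lemma}
\begin{proof}
Take a verifier as in the introduction, with running time $t$. A position consists of its configuration, a step counter and the prover's next bit. A round performs one step, after which the player chooses the next bit. When the counter reaches $t$, an accepting configuration is reset to the initial one, and any other has no successor. For an input in the language, the positions reachable with the honest prover form a set $\mathcal W$. For any other input, from any position the player loses or is reset within $t$ rounds. Each later run of $t$ rounds is lost with probability at least $1/2$. So the game is $3t$-mortal.
\end{proof}

We now encode a game by constraints. There are two external \emph{coin bits} $z=(z_1,z_2)$, and a change of $z_r$ will stand for the outcome $r$. A \emph{tagged position} is a pair $(s,\zeta)$ with $\zeta\in\{0,1\}^2$. Define the relation $\Gamma^*((s,\zeta),(s',\zeta'),z)$ to hold when $\zeta'=z$, the tag $\zeta$ differs from $z$ in exactly one coordinate $r$, and $\Gamma(s,r,s')$ holds.

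The \emph{variables} are a phase $p$ and a guard $\hat p$ in $\mathbb Z_4$, the bits of four registers $u,\hat u,v,\hat v$ that hold tagged positions, and the gate values of a circuit of fan-in two for $\Gamma^*$. There is one further bit $d$. We call $d,z_1,z_2$ the \emph{raw bits} and do not count them as variables. The constraints are:
\begin{itemize}
\item[(C1)] $p-\hat p\in\{0,1\}$.
\item[(C2)] If $p\in\{0,1\}$ then $u=\hat u$. If $p\in\{2,3\}$ then $v=\hat v$. If $p=3$ then $u=v$.
\item[(C3)] If $p=1$, the gate values are correct for the input $(u,v,z)$ and the output is true.
\item[(C4)] If $p=1$ then $d=1$. If $p=2$ then $d=0$.
\end{itemize}
Write (C2) and (C3) as clauses, each a disjunction of at most four conditions on distinct variables or raw bits. For each clause add a \emph{pointer} variable that names one of its conditions, and require the named condition to hold. Every constraint is now a list of \emph{forbidden pairs}, each made of a value of a variable and a value of another variable or raw bit.

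Introduce a \emph{switch} $(y,i)$ for each variable $y$ and each of its values $i$. The bit $d$ is also a switch, and there is a \emph{ballast} switch $o$ that occurs in no constraint. Let $B$ be the set of switches, $n=|B|$, and let $n_0$ be the number of variables. A state $(x,z)$ with $x\in\{0,1\}^B$ is \emph{legal} if each variable has exactly one switch on and no forbidden pair occurs. Its \emph{content} is $u$ if $p\in\{0,1\}$, and $v$ otherwise.

A \emph{rest state} for a tagged position has that position in all four registers, $p=\hat p=0$, $d=0$, and valid pointers, with those of (C3) naming the condition $p\neq1$. It is legal for every $z$. A \emph{step} is a move from $x$ to some $x'\leq x\vee e_a$, where $e_a$ is the unit vector of a switch $a$. Thus a step turns on at most one switch, but may turn off many. Put $\ell=2n^2$.

\begin{lemma}
\label{lem:step}
(a) Let $(x,z)$ and $(x',z')$ be legal, with contents $C$ and $C'$, and let $x\to x'$ be a step. Then $C'=C$ or $\Gamma^*(C,C',z)$ holds. If $x'\leq x$, then $C'=C$.

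(b) If $\Gamma^*(C,C',z)$ holds, then from any rest state for $C$ some rest state for $C'$ is reached in at most $\ell$ steps, through states that are legal with $z$.
\end{lemma}
\begin{proof}
(a) At most one variable changes, and none if $x'\leq x$. If one does change, then $d$ is not turned on. If $p$ is unchanged, the content agrees with its duplicate before and after, so it is unchanged. If $p$ changes, it changes by $\pm1$, by (C1). The moves $0\leftrightarrow1$ and $2\leftrightarrow3$ keep the content register, and in the moves $3\leftrightarrow0$ we have $u=v$. The move $2\to1$ would have to turn $d$ on, which is impossible. The move $1\to2$ replaces $u$ by $v$, and (C3) applies.

(b) In phase $0$, write $C'$ in $v$ and $\hat v$, set the gate values and turn on $d$. Move to phase $1$. Move to phase $2$, turning off $d$ in the same step. Write $C'$ in $u$ and $\hat u$, and move to phase $3$ and then to phase $0$. After each change of $p$, set $\hat p=p$. These are at most $n$ changes, and (C1)--(C4) hold throughout.

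Before each change, move every pointer to a condition that is true both before and after it. If a condition not involving the changing variable is true, it will do. Otherwise the condition on that variable is true both before and after. At the end, return the pointers of (C3) to $p\neq1$.
\end{proof}

Next we express the constraints by a polynomial. Let $\Sigma_y=\sum_ix_{(y,i)}$. A forbidden pair of two variable values, or of a variable value and a raw bit equal to $1$, is given the product of the two bits as its penalty. The pair made of $y=i$ and a raw bit $b=0$ is given the penalty
\[
x_{(y,i)}(1-b)+b(\Sigma_y-1)+(\Sigma_y-1)^2 .
\]
Each penalty is nonnegative on Boolean vectors, and is the indicator of its pair when each variable has exactly one switch on. In its multilinear form, every product of two bits has a nonnegative coefficient.

Let $H_1$ be $\sum_y(\Sigma_y-1)^2$ plus the penalties of all forbidden pairs. It vanishes on legal states and is at least $1$ on all others. Let $H_2$ be the sum of the penalties, formed in the same way, of the pairs in which bit $r$ of the tag of $u$ or of $v$ differs from $z_r$. On legal states $H_2\leq4$.

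Put $I=B\cup\{1,2\}$, and write $x_r=z_r$ for $r=1,2$. For an integer $\lambda\geq1$, define
\begin{equation}
H=(n\lambda+2)H_1+2H_2=h_0+\sum_{a\in I}h_ax_a+\sum_{\{a,b\}\subset I}h_{ab}x_ax_b . \label{eq:H}
\end{equation}
Here $h_{ab}\geq0$, and $h_{12}=0$ for the pair of coins. Let $Q$ be the sum of the absolute values of the coefficients. Then $0\leq H\leq Q\leq\lambda\,\poly(n)$.

Let $\gen_0$ be the generator of the chain in which each switch is set to $1$ at rate $\lambda$ (a \emph{ring}) and each coin bit changes at rate $1$ (a \emph{flip}).

\begin{lemma}
\label{lem:phi}
If the game is $T$-mortal, there is a function $\Phi(x,z)\in[-1,0]$, non-increasing in $x$, such that $H+\gen_0\Phi\geq1/T$ in every state.
\end{lemma}
\begin{proof}
Let a controller turn off any switches it likes, initially and after each ring or flip. Call such an event \emph{bad} if the state just before it is illegal, or if it is a flip and the tag of the content just before it differs from $z$. Bad events occur at rate at most $H$. Let $\Psi(x,z)$ be the supremum of the expected time of the first bad event. It is non-decreasing in $x$.

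Consider two successive flips that precede the first bad event. Just before the first, the content is $(s,z)$, and the flip produces $z'$ by changing bit $r$. By Lemma \ref{lem:step}(a), until the second flip the content can change only through $\Gamma^*(\cdot,\cdot,z')$. Such a change makes the tag $z'$, so it occurs at most once. It does occur, because the second flip is not bad. Hence the content before the second flip is $(s',z')$ with $\Gamma(s,r,s')$.

The type $r$ of each flip is a fair coin independent of the past, so these positions form a play of the game. The expected number of flips before the first bad event is therefore at most $T$. Flips occur at rate $2$, so $\Psi\leq(T+1)/2\leq T$.

The controller may do nothing until the next event and then continue nearly optimally. Hence
\[
(n\lambda+2)\Psi(x,z)\geq1+\sum_{e\text{ not bad}}\mathrm{rate}(e)\,\Psi(\text{state after }e).
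\]
This gives $\gen_0\Psi\leq-1+TH$. Take $\Phi=-\Psi/T$.
\end{proof}

\section{Intractability of Server Allocation}
\label{sec:hard}

A switch will be a queue that is on when it is nonempty. A slow server that stores two files can work when either is nonempty, so the throughput of such servers is a quadratic polynomial in the switches. We tune it to reproduce $H$. Cheap, nearly critical queues then make any shortfall in throughput unaffordable.

\subsection{The Network}

Fix a game, the bound $T$ and an integer $K\geq1$. Choose $\lambda=T\,\poly(n)$ so large that
\begin{equation}
\frac{32\ell}{\lambda}+\frac{14Q\ell^2}{\lambda^2}\leq\frac1{8T},\qquad\frac{5n\ell}{\lambda}\leq\frac18 . \label{eq:lambda}
\end{equation}
This is possible because $Q\leq\lambda\,\poly(n)$. Put
\[
\delta=\frac1{32nQ\lambda T},\quad w=8\delta Q,\quad\epsilon=\frac{\delta}{8T},\quad\mu=n\lambda^3,\quad\mu'=\frac{16(n+2)\lambda\mu K}{\epsilon}.
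\]
A last parameter $\eta\leq w$ is fixed in Lemma \ref{lem:upper}.

We build a \emph{quadratic variant}, with $\sigma=0$, and a \emph{linear variant}, with $\sigma=1/2$. Let $g=(1+\sigma)/2$ and $\alpha=1-g$. Put $g_a=1$ for switches and $g_a=g$ for coins.

The files are the elements of $I$ and two \emph{reservoirs} $R,R'$. Switches have arrival rate $\lambda$ and coins have arrival rate $1$. There are three kinds of servers.
\begin{itemize}
\item \textbf{Test servers:} For each pair with $h_{ab}>0$, one server stores $a$ and $b$ and has rate $\omega_{ab}=\delta h_{ab}/(g_ag_b)$. For each $a\in I$, one server stores only $a$. Its rate is $\omega_a=w-\delta h_a-\sum_b\omega_{ab}$ for a switch, and $\omega_a=1-\delta h_a/g-\sum_b\omega_{ab}$ for a coin.
\item \textbf{Drain servers:} For each switch $a$, one server of rate $\mu$ stores $a$ and $R$.
\item \textbf{Express servers:} For each $a\in I$, one server of rate $\mu'$ stores $a$ and a reservoir. The reservoir is $R'$ for a switch and $R$ for a coin.
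\end{itemize}
Both $\omega_a$ and $\omega_a+\sum_b\omega_{ab}$ lie within $2\delta Q$ of $w$ for a switch, and within $2\delta Q$ of $1$ for a coin.

Define
\[
W(x)=w\sum_{a\in B}x_a+\sigma(z_1+z_2),\qquad P(x)=\sum_{j\text{ test}}\mu_j\max_{a\in F_j}g_ax_a,\qquad\beta_0=2\alpha+\delta h_0 .
\]
If $a,b$ are not both coins, then $\max(g_ax_a,g_bx_b)=g_ax_a+g_bx_b-g_ag_bx_ax_b$. Also $\sigma+\alpha=g$. Comparing coefficients with (\ref{eq:H}) gives, for all $x\in\{0,1\}^I$,
\begin{equation}
W(x)-P(x)-\alpha\sum_{r=1,2}(1-z_r)=\delta H(x)-\beta_0 . \label{eq:identity}
\end{equation}

Set
\[
W^*=w(n_0+\tfrac12)+\sigma,\qquad\theta=W^*+\beta_0-3\epsilon,\qquad\theta'=\lambda(n_0+\tfrac12)+\epsilon,
\]
\[
\Lambda^{R'}=n\mu'-\theta',\qquad\Lambda^R=n\mu+2\mu'-(n\lambda+2)+\theta+\theta' .
\]
Thus the total arrival rate exceeds the total rate of the drain and express servers by exactly $\theta$. Since $\sigma+2\alpha=1$, we have $\theta+\epsilon<3/2$.

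In the quadratic variant, the cost is $\eta x+x(x-1)$ for each file in $I$ and $\eta x^2$ for each reservoir. In the linear variant, $R$ and $R'$ are merged into one file whose arrival rate is the sum of theirs. The cost is then $wx$ for a switch, $x/2$ for a coin and $\eta x$ for the reservoir. In both variants $f(X)\geq\eta|X|$, and each server stores at most two files.

The Stability Assumption holds for every game. Give each coin rate $0.9$ from its own test server and $0.2$ from its express server. Give each switch rate $(\theta'-\epsilon)/n$ from its express server, and enough from its drain server to reach $\lambda+0.1/n$. This leaves $\Lambda^{R'}+\epsilon$ for $R'$ and $\Lambda^R+3/2-\theta-\epsilon$ for $R$.

\subsection{Lower Bound for a Mortal Game}

\begin{lemma}
\label{lem:lower}
Let the game be $T$-mortal. There is $t_0=\poly(n,T,K,1/\eta)$ such that, for every policy, every initial state and every $t\geq t_0$,
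\[
\langle f(X)\rangle_t\geq\begin{cases}W^*+3\epsilon&\text{in the linear variant,}\\ \epsilon/\mu&\text{in the quadratic variant.}\end{cases}
\]
\end{lemma}
\begin{proof}
Put $x_a=\min(X^a,1)$ for $a\in I$, and $V=-\alpha(z_1+z_2)+\delta\Phi(x,z)$, with $\Phi$ from Lemma \ref{lem:phi}. Fix any feasible rates. Let $\chi_a$ be the rate that $a$ receives from test servers, and $\chi=\sum_a\chi_a$.

For coin $r$, let $e_r$ be the rate it receives from its express server. Let $\iota_r\geq0$ be $\omega_rz_r$ minus the rate it receives from its own test server. Put $\pi_r=\ind{X^r\geq2}$. The bit $z_r$ changes at rate $\nu_r=1-z_r+(1-\pi_r)(\chi_r+e_r)$.

Serving a switch cannot decrease $\Phi$, and $\Phi$ has range at most $1$. Hence $\gen\Phi\geq\gen_0\Phi-\sum_r|\nu_r-1|$. Moreover,
\[
\chi=\sum_ag_a\chi_a+\alpha\sum_r\chi_r\leq P(x)-g\sum_r\iota_r+\alpha\sum_r\chi_r .
\]
Together with (\ref{eq:identity}), these give
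\[
W-\chi+\gen V\geq-\beta_0+\delta(H+\gen_0\Phi)+\sum_rD_r,
\]
where
\[
D_r=g\iota_r-\alpha\chi_r+\alpha(1-\pi_r)(\chi_r+e_r)-\delta|\nu_r-1| .
\]
There are three cases.
\begin{itemize}
\item If $X^r=0$, then $D_r=0$.
\item If $X^r=1$, then $|\nu_r-1|\leq\iota_r+e_r+2\delta Q$. Since $\delta\leq\alpha\leq g$, we get $D_r\geq-2\delta^2Q$.
\item If $X^r\geq2$, then $D_r\geq-\alpha(1+2\delta Q)-\delta\geq-2\alpha$.
\end{itemize}
Since $\delta/T=8\epsilon$ and $4\delta^2Q\leq\epsilon$, in every state and for all feasible rates we have
\begin{equation}
W+2\alpha(\pi_1+\pi_2)-\chi+\gen V\geq-\beta_0+7\epsilon . \label{eq:drift}
\end{equation}

We may assume $\langle f(X)\rangle_t\leq2$, as otherwise there is nothing to prove. By (\ref{eq:sqrt}), $(2+\E|X(t)|)/t\leq\epsilon$ for $t\geq t_0$, with $t_0$ as stated. The drift of $|X|$ is at least $\theta-\chi$, so $\langle\chi\rangle_t\geq\theta-\E|X(t)|/t$. The range of $V$ is at most $2$, so $\langle\gen V\rangle_t\leq2/t$. Averaging (\ref{eq:drift}) yields
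\begin{equation}
\langle W+2\alpha(\pi_1+\pi_2)\rangle_t\geq W^*+3\epsilon . \label{eq:avg}
\end{equation}
In the linear variant $2\alpha=\sigma=1/2$, so the quantity averaged in (\ref{eq:avg}) is at most $f(X)$. This proves the first case.

In the quadratic variant, let $\Pi$ be the number of files in $I$ with at least two requests. The drift of $X^{R'}+\sum_{a\in B}(X^a-1)^+$ is at least $-\theta'+\lambda\sum_{a\in B}x_a-2\mu\Pi$. Hence
\[
\langle W\rangle_t\leq\frac w\lambda\big(\theta'+\epsilon+2\mu\langle\Pi\rangle_t\big)\leq W^*+\epsilon+(\mu-1)\langle\Pi\rangle_t .
\]
Here $2\alpha=1$, so (\ref{eq:avg}) gives $\mu\langle\Pi\rangle_t\geq2\epsilon$. Finally, $f(X)\geq\Pi$.
\end{proof}

\subsection{A Policy for a Safe Game}

We first record the estimate that controls a reservoir.

\begin{lemma}
\label{lem:reservoir}
Let $C\geq1$, and let $Y$ be a finite Markov chain with a state that is reached from every state in expected time at most $C$. Let $Z,U$ be nonnegative integer processes, started at zero, with $\sup_t\E[U(t)^2]\leq C$. Suppose that $Z+U$ has unit jumps, and that $(Y,Z+U)$ jumps at rate at most $C$. Suppose also that, whenever $Z\geq1$, the drift of $Z+U$ is $\psi(Y)$, where $|\psi|\leq C$ and the stationary mean satisfies $\bar\psi\leq-1/C$. Then $\limsup_t\langle Z^2\rangle_t\leq\poly(C)$.
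\end{lemma}
\begin{proof}
Let $\phi(Y)$ be $2C^2$ plus the expected integral of $\psi-\bar\psi$ up to the hitting time of the given state. Then $0\leq\phi\leq4C^2$ and $\gen\phi=\bar\psi-\psi$. The process $G=Z+U+\phi(Y)$ has jumps of size at most $1+4C^2$. Its drift is at most $-1/C$ when $Z\geq1$, and $G\leq U+4C^2$ when $Z=0$. Expanding the cube gives
\[
\gen G^3\leq-G^2/C+\poly(C)(1+U^2).
\]
Average over time, and use $Z\leq G$.
\end{proof}

\begin{lemma}
\label{lem:upper}
One can choose $1/\eta=\poly(n,T,K)$ so that, if the game is safe, then $\beta^*\leq W^*+\epsilon$ in the linear variant and $\beta^*\leq\epsilon/(\mu K)$ in the quadratic variant.
\end{lemma}
\begin{proof}
\textbf{The policy.} Each file $a\in I$ has at most one \emph{resident} request, and in this proof $x_a$ indicates its presence. An arrival becomes the resident if $x_a=0$, and is \emph{surplus} otherwise. Express servers serve surplus whenever there is any. Each test server works at full rate on a resident that maximizes $g_ax_a$ among its files, if one is present.

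The controller keeps a target vector $y$ for the switches other than $o$. The drain server of such a switch serves the resident at full rate when $x_a=1$ and $y_a=0$. The drain server of $o$ serves its resident at a constant rate $\varrho$, chosen below. All remaining drain and express capacity goes to the reservoirs.

Fix $s_0\in\mathcal W$, and a successor $s'(s,r)\in\mathcal W$ for each $s\in\mathcal W$ and each $r$. The target follows a \emph{plan}, which is a list of steps. A step that turns on $a$ is executed at the next arrival to file $a$. There are three modes.
\begin{itemize}
\item \emph{Rest:} The plan is exhausted, and $y$ is a rest state for $(s,z)$, where $s\in\mathcal W$ and $z$ is the current value of the coins.
\item \emph{Round:} This begins when coin $r$ changes during rest. The plan is that of Lemma \ref{lem:step}(b), leading to $(s'(s,r),z)$ for the new $z$.
\item \emph{Repair:} This begins initially and after every \emph{fault}. A fault is a change of a coin outside rest, or a completion by a test server at a switch other than $o$. The target is set to $0$. The plan turns on, one by one, the switches of a fixed rest state for $(s_0,z)$.
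\end{itemize}
Always $x_a\geq y_a$. The residents, the target, the mode and the plan form a finite Markov chain $Y$.

\textbf{Regeneration.} We will have $\varrho\leq3\lambda$. From any state, consider the following succession of jumps. First come two or three changes of the coins, ending at $z=(0,0)$. The last of these is a fault. Next the drain servers remove the residents of all switches other than $o$. Last, the resident of $o$ leaves, if present. This leads to one fixed state.

All events that compete with the draining have total rate at most $5n\lambda$, so the draining is uninterrupted with probability at least $1-5n^2\lambda/\mu\geq1/2$. The at most four other jumps each have probability at least $1/\poly(n,T)$. So the fixed state is reached in expected time $\poly(n,T)$. In particular $Y$ has a unique stationary law, and bars will denote means under it.

\textbf{The mean of $H$.} Coins change at total rate at most $3$. Test servers complete switches at rate at most $2wn\leq1/\lambda$. A plan lasts at most $\ell/\lambda$ in expectation. Thus the probability of not being at rest is at most $4\ell/\lambda$. Faults then occur at mean rate at most $13\ell/\lambda$, and the probability of repair is at most $13\ell^2/\lambda^2$.

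When $x\neq y$ (ignoring $o$), some drain server removes a resident at rate $\mu$. Residents of switches are created at rate at most $n\lambda$, so this has probability at most $n\lambda/\mu=\lambda^{-2}$. When $x=y$, we have $H=0$ at rest and $H\leq8$ during a round. By (\ref{eq:lambda}),
\begin{equation}
\bar H\leq\frac{32\ell}\lambda+\frac{14Q\ell^2}{\lambda^2}\leq\frac1{8T} . \label{eq:Hbar}
\end{equation}

\textbf{The ballast.} A rest state has $n_0$ switches on, so $|\sum_{a\in B\setminus\{o\}}\bar x_a-n_0|\leq5n\ell/\lambda\leq1/8$. Flow balance for the resident of a coin gives $\bar\chi_r=1-\bar z_r$, whence $|\bar z_r-1/2|\leq\delta Q=w/8$. Therefore $\bar W-w\bar x_o$ is within $w/4$ of $W^*-w/2$.

The ballast is independent of the rest of the chain, and $\bar x_o=\lambda/(\lambda+w+\varrho)$. As $\varrho$ ranges over $[0,3\lambda]$, this takes every value in $[1/4,3/4]$. Choose $\varrho$ so that $\bar W=W^*$.

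Under our policy, $\chi=P(x)+\alpha\sum_r\chi_r$. By (\ref{eq:identity}) and (\ref{eq:Hbar}),
\begin{equation}
\bar\chi=W^*+\beta_0-\delta\bar H\geq\theta+2\epsilon . \label{eq:through}
\end{equation}

\textbf{The cost.} The surplus $U_a$ of file $a$ is dominated by an M/M/1 queue of load $\lambda/\mu'\leq1/2$. Hence
\[
\sum_{a\in I}\E[U_a(U_a+1)]\leq\frac{8(n+2)\lambda}{\mu'}=\frac{\epsilon}{2\mu K} .
\]
This bounds both $\sum_{a\in I}\E[X^a(X^a-1)]$ and the linear cost of the surplus.

For a reservoir, let $Z$ be its length and $U$ the total surplus at its express servers. While $Z\geq1$, all its servers work at full rate, so the drift of $Z+U$ is a function of $Y$. By flow balance, surplus is created and residents are drained at total mean rate $n\lambda+2-\bar\chi$. For the merged reservoir the mean drift is therefore $\theta-\bar\chi\leq-2\epsilon$, by (\ref{eq:through}).

In the quadratic variant, $\bar W=W^*$ says that $\sum_{a\in B}\bar x_a=n_0+1/2$. So the switches create surplus at mean rate $\theta'-\epsilon$. The mean drift is then $-\epsilon$ for $R'$, and $\theta-\bar\chi+\epsilon\leq-\epsilon$ for $R$.

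In each case Lemma \ref{lem:reservoir} applies with $C=\poly(n,T,K)$, which does not involve $\eta$. So we can choose $\eta$ to make the cost terms that carry the factor $\eta$ sum to at most $\epsilon/(2\mu K)$. Adding the terms, and the resident cost $W^*$ in the linear variant, proves the lemma.
\end{proof}

\subsection{Computation of the Optimal Cost}

\begin{theorem}
\label{thm:main}
Consider instances that satisfy the Stability Assumption and in which each server stores at most two files.
\begin{enumerate}
\item[(a)] For quadratic costs and any fixed $\kappa\in(0,1)$, approximating $\beta^*$ within $2^{L^{1-\kappa}}$ is EXP-hard.
\item[(b)] For linear costs, deciding whether $\beta^*\leq\beta$, for a given rational $\beta$, is EXP-hard.
\item[(c)] If all data are integers in unary, then (b) is PSPACE-hard, and so is (a) with any constant factor in place of $2^{L^{1-\kappa}}$.
\end{enumerate}
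In particular, no polynomial time algorithm performs (a) or (b).
\end{theorem}
\begin{proof}
Apply the construction to the games of Lemma \ref{lem:game}. It takes time polynomial in the size of the game, $\log T$ and $\log K$. Taking $1/\eta$ to be an integer and rescaling time and cost, all data become integers bounded by $\poly(n,T,K)$.

By Lemmas \ref{lem:lower} and \ref{lem:upper}, the threshold $W^*+2\epsilon$ separates safe from mortal games in the linear variant. In the quadratic variant, the two cases are separated by a factor $K$. This proves (b) and (c).

For (a), take $K=2^k$. Then $L\leq kL_0$, where $L_0$ is polynomial in the size of the game and $\log T$. A value of $k$ polynomial in $L_0$ therefore gives $K\geq4\cdot2^{L^{1-\kappa}}$.
\end{proof}

\textbf{Note:} Part (a) also limits relaxations. Any lower bound on $\beta^*$ that is computable in polynomial time, whether Lagrangian, linear or semidefinite, is too small by a factor exceeding $2^{L^{1-\kappa}}$ on infinitely many instances.\\

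A good policy might be easy to run even though its cost is hard to compute. We now rule this out. For a polynomial $q$, call a policy \emph{$q$-succinct} if it is a program of at most $q(L)$ bits of the following kind. It is called at time zero and after each arrival or departure. It reads the event, the queue lengths, $q(L)$ bits of memory kept between calls, and $q(L)$ fresh random bits. Working in space $q(L+\log(2+|X|))$, it updates the memory and writes the rates to be used until the next call.

The program may depend on the instance in any way. The class includes index policies, distributed or not, whose indices are given by such programs.

\begin{theorem}
\label{thm:policy}
Assume PSPACE $\neq$ EXP. For every polynomial $q$ and every $\kappa\in(0,1)$, there is an instance as in Theorem \ref{thm:main}(a) on which every $q$-succinct policy has average cost greater than $2^{L^{1-\kappa}}\beta^*$.
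\end{theorem}
\begin{proof}
Suppose not. We decide the games of Lemma \ref{lem:game} in polynomial space. Use the instance from part (a), and put $\beta_1=\epsilon/\mu$. Under a succinct policy, the queue lengths, the memory and the current rates form a Markov chain.

If the game is safe, some $q$-succinct policy has average cost at most $\beta_1/4$. Dividing time into blocks of length $t_0$, we find a starting state of its chain with $\langle f(X)\rangle_{t_0}\leq\beta_1/3$. In this state $|X|\leq\beta_1/\eta+t_0\sum_j\mu_j$, so it has a description of polynomial length. If the game is mortal, every policy and every starting state give $\langle f(X)\rangle_{t_0}\geq\beta_1$, by Lemma \ref{lem:lower}.

Enumerate all programs and all such starting states. Treat a call that loops, exceeds its space or returns infeasible rates as an order to idle. It remains to evaluate $\langle f(X)\rangle_{t_0}$ to within $\beta_1/4$.

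After uniformization, all but a negligible part of this quantity comes from the first $2^{\poly(L)}$ transitions. These stay among states with descriptions of polynomial length. So we need the first $2^{\poly(L)}$ powers of a matrix of order $2^{\poly(L)}$, whose entries are computable in polynomial space. Recursive squaring with polynomially many bits of precision computes their entries in polynomial space. Hence EXP $=$ PSPACE, a contradiction.
\end{proof}

\section{Linear Costs and Mean Delay}
\label{sec:linear}

The gap in Theorem \ref{thm:main}(b) is very small. We now obtain larger gaps for linear costs, under the assumption P $\neq$ NP. The first comes from the safety stock needed to keep all servers busy.

\begin{theorem}
\label{thm:cover}
There is a constant $\kappa_1>0$ such that, for linear costs, approximating $\beta^*$ within $\kappa_1\log M$ is NP-hard, even with data in unary. Here a server may store many files.
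\end{theorem}
\begin{proof}
Take a set cover instance with $n$ sets, $m$ elements and optimum $k$. Approximating $k$ within a suitable constant times $\log(n+m)$ is NP-hard \cite{Dinur}. Let $\lambda=8m^2$ and $\mu=8n\lambda$.

Each set is a file with arrival rate $\lambda$ and cost $x$. It shares an express server of rate $\mu$ with a reservoir. The reservoir has cost $\eta x$ and arrival rate $n(\mu-\lambda)+m-1/4$. Each element is a server of rate $1$ that stores the sets containing it. Thus $M=n+m$, and the total service rate exceeds the total arrival rate by $1/4$. For the Stability Assumption, assign each element to one of its sets, and let the express servers bring each set up to rate $\lambda+1/(8n)$.

If the nonempty sets do not form a cover, some element is idle, and the drift of $|X|$ is at least $3/4$. Otherwise the drift is at least $-1/4$. By (\ref{eq:sqrt}), under any policy of finite cost the nonempty sets form a cover for at least $3/4$ of the time. Hence $\beta^*\geq3k/4$.

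Conversely, let each set of an optimal cover keep one resident, and let all other requests for sets be surplus. Express servers serve surplus first and the reservoir otherwise. Each element serves the resident of one fixed member of the cover.

A resident is absent with probability at most $m/\lambda$, so the elements have total throughput at least $m-1/8$. The reservoir and the surplus together then have mean drift at most $-1/8$. From any state, all residents return before any leaves with probability at least $1-m^2/\lambda=7/8$. So Lemma \ref{lem:reservoir} applies. The mean surplus is at most $2n\lambda/\mu=1/4$, and a suitable $1/\eta=\poly(n,m)$ gives $\beta^*\leq k+1\leq2k$.
\end{proof}

Our last result needs no weights, no heavy traffic and no large numbers. When $f(X)=|X|$, the cost is proportional to the mean delay, by Little's law.

\begin{theorem}
\label{thm:delay}
For every $\rho_0>0$ there are $\Delta$ and $\kappa_2>0$ such that approximating $\beta^*$ within $1+\kappa_2$ is NP-hard on instances of the following kind. The cost is $f(X)=|X|$. All files have the same arrival rate and all servers have the same rate. Each server stores exactly two files, and each file is stored on exactly $\Delta$ servers. The load $\sum_i\Lambda^i/\sum_j\mu_j$ is at most $\rho_0$.
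\end{theorem}
\begin{proof}
Let $G$ be a $3$-regular graph with edge set $E$, and let $\gamma$ be the largest fraction of its edges in a cut. Estimating $\gamma$ to within some absolute constant is NP-hard \cite{Berman}. Fix a small rational $\rho<\rho_0$. Put
\[
m=\lceil\rho^{-6}\rceil,\qquad\omega=1/\lceil3m\rho^{-6}\rceil,\qquad\delta=3m\omega\leq\rho^6 .
\]
Constants in $O(\cdot)$ below are absolute.

Replace each vertex by a cloud of $m$ \emph{stations}, giving $n$ stations in all. A station has two files, $+$ and $-$, each with arrival rate $\rho/2$, and a \emph{main} server of rate $1$ that stores both. For each edge $uv$, each pair of stations from the clouds of $u$ and $v$, and each sign, a \emph{slow} server of rate $\omega$ stores the two files of that sign. A main server is equivalent to $1/\omega$ servers of rate $\omega$, so the instance has the required form.

Represent each server by a Poisson clock. At each ring it removes a request from file $i$ with probability $\xi^{ij}/\mu_j$. We may assume that main servers never idle while their station is nonempty. Indeed, run a given policy on a virtual copy of the system. Use each ring for the same file if possible, and otherwise for any nonempty file. The real queues then stay below the virtual ones.

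Let $W_i=X_i^++X_i^-$ be the number of requests at station $i$. It is at most $\tilde W_i$, the M/M/1 queue driven by the station's arrivals and main clock. Let $\xi_i$ be the rate that the station receives from slow servers. Since $\gen[W_i(W_i+1)/2]=\rho(W_i+1)-W_i(1+\xi_i)$,
\begin{equation}
(1-\rho)\langle|X|\rangle_t=n\rho-\Big\langle\sum_iW_i\xi_i\Big\rangle_t+o(1),\qquad t\to\infty. \label{eq:gain}
\end{equation}

Put $A_i^\pm=W_i\ind{X_i^\pm>0}$. A slow server joining stations $i$ and $i'$ contributes at most $\omega\max(A_i^\pm,A_{i'}^\pm)$ to $\sum_iW_i\xi_i$. Equality holds if it serves a maximizing file. Let $P_{v,k}^\pm$ be the fraction of stations in cloud $v$ with $A_i^\pm\geq k$, and put $S_{v,k}=P_{v,k}^++P_{v,k}^-$ and $D_{v,k}=P_{v,k}^+-P_{v,k}^-$. Summing the maxima gives
\begin{equation}
\sum_iW_i\xi_i\leq\omega m^2\sum_{uv\in E}\sum_{k\geq1}\Big[\big(S_{u,k}+S_{v,k}-\tfrac12S_{u,k}S_{v,k}\big)-\tfrac12D_{u,k}D_{v,k}\Big]. \label{eq:split}
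\end{equation}

We estimate the two parts as $t\to\infty$. Let $N_i$ be the number of arrivals so far in the current busy period of $\tilde W_i$, with $N_i=0$ if $\tilde W_i=0$. Call station $i$ \emph{clean} if none of its slow clocks has rung during this busy period.

Busy periods start at rate at most $\rho$. One reaches $k$ arrivals with probability at most $(4\rho)^{k-1}$, and then spends expected time at most $k$ with $N_i=k$. Slow clocks are independent of $\tilde W_i$ and have total rate $2\delta$ at a station. Hence
\begin{equation}
\E[N_i^2;\,N_i\geq3]=O(\rho^3),\qquad\E[N_i^2;\,i\text{ not clean}]=O(\delta). \label{eq:busy}
\end{equation}

\textbf{The terms in $S$.} Let $M_i=\min(X_i^+,X_i^-)$. Station $i$ contributes $\ind{W_i\geq k}(1+\ind{M_i\geq1})/m$ to $S_{v,k}$. Label each arrival by whether it joins the longer or the shorter queue of its station, breaking ties by sign. Under any policy, the labelled streams and the main clocks are independent Poisson processes. Let $\tilde M_i$ be the length of the shorter queue when these processes drive an isolated station that always serves its longer queue.

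An arrival to the longer queue leaves $M_i$ unchanged. An arrival to the shorter queue changes it to $\min(M_i+1,\lfloor(W_i+1)/2\rfloor)$. A main ring changes it to at most $\min(M_i,\lfloor(W_i-1)^+/2\rfloor)$, with equality if the longer queue is served. These maps are monotone, so $M_i\leq\tilde M_i$.

The function $s+s'-ss'/2$ is non-decreasing on $[0,2]^2$, and the pairs $(\tilde W_i,\tilde M_i)$ are independent. So, for each edge, the terms in $S$ have limiting expectation at most
\[
e(\rho)=\sum_{k\geq1}(2s_k-s_k^2/2),\qquad s_k=\lim_{t\to\infty}\E\big[\ind{\tilde W_i\geq k}(1+\ind{\tilde M_i\geq1})\big].
\]
If main servers serve their longer queue, with any rule for ties, then $(W_i,M_i)=(\tilde W_i,\tilde M_i)$ at clean stations. By (\ref{eq:busy}), the bound is then attained up to $O(\delta)$.

\textbf{The terms in $D$.} Call station $i$ \emph{free} if $N_i=2$, $\tilde W_i=1$ and the two arrivals had opposite signs. This has limiting probability
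\[
b=\frac{\rho^2(1-\rho)}{2(1+\rho)^3}\geq\frac{\rho^2}4 .
\]
At a clean free station, the policy has chosen the sign of the remaining request. Such a station contributes $\pm1/m$ to $D_{v,1}$ and nothing to the other $D_{v,k}$.

At any other clean station with $N_i\leq2$, the state is determined by the station's arrivals and main clock. These forced contributions are independent across stations and have mean zero by symmetry. Their sum over a cloud is therefore $O(m^{-1/2})$ in $L^2$. The fraction of free stations in a cloud is likewise $b+O(m^{-1/2})$ in $L^2$. By (\ref{eq:busy}), the stations that have $N_i\geq3$ or are not clean alter $\sum_k|D_{v,k}|$ by $O(\rho^3+m^{-1/2}+\delta^{1/2})=O(\rho^3)$ in $L^2$.

Thus there are random $\tau_v\in[-1,1]$ with
\[
\|D_{v,1}-b\tau_v\|_2=O(\rho^3),\qquad\Big\|\sum_{k\geq2}|D_{v,k}|\Big\|_2=O(\rho^3).
\]
It follows that $\E\sum_kD_{u,k}D_{v,k}=b^2\E[\tau_u\tau_v]+O(\rho^5)$. By multilinearity, $-\sum_{uv\in E}\tau_u\tau_v\leq(2\gamma-1)|E|$. Equality is attained by letting each cloud break ties so as to keep the sign given to it by a maximum cut.

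This rule for ties is compatible with serving the longer queue, so one policy attains both bounds. Since $\omega m^2|E|=\delta n/2$, (\ref{eq:gain}) and (\ref{eq:split}) give
\[
(1-\rho)\frac{\beta^*}n=\rho-\frac\delta2\Big[e(\rho)+\frac{b^2}2(2\gamma-1)+O(\rho^5)\Big].
\]
The numbers $\delta$, $b$ and $e(\rho)$ depend only on $\rho$. An approximation of $\beta^*$ within $1+\kappa_2$ therefore determines $\gamma$ to within $O(\rho+\kappa_2/(\delta\rho^3))$. Choose $\rho$ small, and then $\kappa_2$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}

We have shown that the optimal cost of server allocation under resource pooling cannot be computed in polynomial time, and that for quadratic costs it cannot be approximated in polynomial time within $2^{L^{1-\kappa}}$. Unless PSPACE $=$ EXP, a guarantee of this quality for a succinct policy must therefore restrict the costs, the load or the network. We have proved only lower bounds on complexity. It would be useful to determine the exact approximation threshold for linear costs, and to decide whether EXP-hardness persists for mean delay, for load bounded away from one, or for a fixed number of servers.

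\end{document}
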